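# A short convergence proof for an inertial parallel hybrid algorithm with Armijo line search for common nonmonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suantai, Yambangwai and Cholamjiak stated a weak convergence theorem for an inertial parallel algorithm for finitely many equilibrium problems in a Hilbert space. We give a short, self-contained proof of a corrected form of it. As in their theorem, the bifunctions are jointly weakly continuous and convex in the second variable, and the inertial terms satisfy a summability condition. Under these assumptions, an infinite run converges weakly if and only if its shrinking sets have a point in common, and the limit is then a common solution. A common Minty solution is such a point provided that each cut passes through the line search point and the extrapolated points are kept feasible. Two examples show that neither proviso can be dropped, so the theorem is false as printed.

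**MSC:** 47J25; 65K15; 90C33

**Keywords:** Armijo line search; Nonmonotone equilibrium problems; Minty solution; Gap function; Inertial technique

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $\psi_1,\dots,\psi_N:H\times H\to\mathbb R$ satisfy $\psi_i(s,s)=0$ for $s\in C$. The common equilibrium problem asks for $p\in C$ with

$$\psi_i(p,y)\ge 0\quad\text{for all } y\in C,\ i=1,\dots,N. \tag{1.1}$$

We write $EP(\psi_i,C)$ for the solution set of the $i$th problem. The set of common Minty solutions is

$$CS_M=\{x^*\in C:\ \psi_i(y,x^*)\le 0\ \text{ for all } y\in C,\ i=1,\dots,N\}. \tag{1.2}$$

In 2015, Ye and He [14] solved variational inequalities without monotonicity by projecting onto the intersection of all previous cuts. In 2016, Dinh and Kim [4] and Strodiot, Vuong and Nguyen [11] used this strategy for equilibrium problems with a Minty solution. In 2018, Iyiola, Ogbuisi and Shehu [7] added inertia to the method of [4]. Strongly convergent relatives were later given by Deng, Hu and Fang [3] and by Dinh, Thanh, Tuyen and Chen [5].

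In 2021, Suantai, Yambangwai and Cholamjiak [12] introduced a parallel version, recalled in Algorithm 3.1 below. Their Theorem 3.4 asserts that its iterates $s_n$ converge weakly to a solution of (1.1) if $CS_M\neq\emptyset$, assumptions (A1) and (A2) of Section 2 hold, and

$$\sum_{n=1}^\infty\theta_n\|s_n-s_{n-1}\|^2<\infty. \tag{1.3}$$

(We follow the proofs in [12] in reading that theorem as a statement about the parallel algorithm, and in defining $CS_M$ by (1.2).)

This assertion is false as printed, for two independent reasons. The cuts pass through the proximal point instead of the line search point. Also, the extrapolated point may leave $C$, and (1.2) says nothing outside $C$. Section 4 gives a divergent run for each defect. We prove the following two results under (A1), (A2) and (1.3).

* An infinite run, of either the printed or the corrected algorithm, converges weakly if and only if its shrinking sets have a common point. The limit then solves (1.1) (Theorem 3.5). This covers every infinite run for which the conclusion of [12] is true.
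* Once the two defects are corrected, $CS_M\ne\emptyset$ implies that the algorithm is well defined and either stops at a solution or converges weakly to one (Corollary 3.6). No assumption on the problem is added.

The proof in [12] relies on semicontinuity of the subdifferential [13], an error bound for sublevel sets, and the normal cone optimality condition for the proximal subproblem. The more economical argument in [3], for a related method, still uses the first and third of these. We need none of them, nor any bound on the subgradients. We first show that the iterates have a weak limit and that this limit lies in every cut. Inserting the limit into the cuts gives one chain of inequalities, (3.5), which shows that the line search moves tend to zero. The optimal values of the subproblems then show that the limit is a solution.

Several ingredients are classical and are reproved where they are used. The summation of the inertial terms is due to Alvarez and Attouch [1], and the uniqueness argument for the weak limit to Opial [10]. Nestedness of the sets is used as in [4, 14]. The optimal value of the subproblem is, up to sign, the regularized gap function of Fukushima [6] and Mastroeni [8], and the quadratic term is removed as in the auxiliary problem principle [9]. Inspecting the last rejected trial point and projecting an infeasible extrapolation are also standard devices.

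## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. Throughout, each $\psi=\psi_i$ satisfies the assumptions of [12]:

**(A1)** $\psi(s,\cdot)$ is convex on $H$ for each $s\in H$.

**(A2)** If $s_n\rightharpoonup s$ and $t_n\rightharpoonup t$ in $H$, then $\psi(s_n,t_n)\to\psi(s,t)$.

Replacing $\psi(s,t)$ by $\psi(s,t)-\psi(s,s)$ affects neither these assumptions, nor the values on $C\times C$, nor the algorithm. We therefore assume that $\psi(s,s)=0$ for all $s\in H$.

We use only the following textbook facts [2]. Bounded sequences have weakly convergent subsequences, so (A2) implies that $\psi$ is bounded on bounded sets. Weakly convergent sequences are bounded, and closed convex sets are weakly closed. The projection onto a nonempty closed convex set $K$ satisfies

$$\|P_Kx-z\|^2+\|P_Kx-x\|^2\le\|x-z\|^2\quad (x\in H,\ z\in K). \tag{2.1}$$

A continuous strongly convex function has a unique minimizer on $C$. Finally, the continuous convex function $\psi(v,\cdot)$ has a nonempty subdifferential $\partial_2\psi(v,v)$ at $v$. By definition, $w\in\partial_2\psi(v,v)$ means that

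$$\langle w,h\rangle\le\psi(v,v+h)\quad\text{for all } h\in H. \tag{2.2}$$

## 3 Main results

Steps 2 and 5 below each allow two choices, so that one proof covers both the printed and the corrected algorithm.

**Algorithm 3.1**

*Step 1.* Take $\sigma\in(0,1)$, $\rho>0$, $\theta\in[0,1)$, $\{\theta_n\}\subset[0,\theta]$ and $s_0,s_1\in C$. Put $C_1^i=C$ for all $i$, and $n=1$.

*Step 2.* Put $y_n=s_n+\theta_n(s_n-s_{n-1})$ and take $t_n\in\{y_n,\,P_Cy_n\}$.

*Step 3.* For each $i$, put

$$u_n^i=\arg\min\Big\{\psi_i(t_n,y)+\frac\rho2\|y-t_n\|^2:\ y\in C\Big\}.$$

Stop if $u_n^i=t_n$ for all $i$.

*Step 4.* For each $i$ and for $m=0,1,\dots$, form the trial point $v=t_n+\sigma^m(u_n^i-t_n)$, pick $w\in\partial_2\psi_i(v,v)$, and test whether

$$\langle w,t_n-u_n^i\rangle\ge\frac\rho2\|u_n^i-t_n\|^2. \tag{3.1}$$

Let $m_n^i,v_n^i,w_n^i$ be the first $m,v,w$ that pass.

*Step 5.* For each $i$, take $c_n^i\in\{u_n^i,v_n^i\}$ and put

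$$C_{n+1}^i=\{x\in C_n^i:\ \langle w_n^i,x-c_n^i\rangle\le0\},\qquad x_n^i=P_{C_{n+1}^i}t_n.$$

*Step 6.* Let $s_{n+1}$ be a point among $x_n^1,\dots,x_n^N$ that is farthest from $s_n$. Increase $n$ by one and return to Step 2.

**Remark 3.2** The algorithm printed in [12] takes $t_n=y_n$ and $c_n^i=u_n^i$. The choice $c_n^i=v_n^i$ appears to be the intended one, since the proof of [12, Lemma 3.3(ii)] needs it. We call a run *infinite* if it never stops, every line search terminates, and every $C_n^i$ is nonempty.

The next two lemmas concern a single bifunction, so we drop the index $i$. Put

$$d_n=u_n-t_n,\qquad g_n=\psi(t_n,t_n+d_n)+\frac\rho2\|d_n\|^2,$$

so that $g_n$ is the optimal value in Step 3. If a trial point $z$ is rejected with subgradient $w$, then (2.2) gives $\psi(z,z+d_n)\ge\langle w,d_n\rangle>-\frac\rho2\|d_n\|^2$. Hence

$$g_n>\psi(t_n,t_n+d_n)-\psi(z,z+d_n)\quad\text{for every rejected trial point } z. \tag{3.2}$$

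**Lemma 3.3** *If $t_n\in C$, then the line search terminates, and $\langle w_n,x^*-v_n\rangle\le0$ for every $x^*\in CS_M$.*

*Proof* If $d_n=0$, then $m=0$ passes. Otherwise $g_n<0$, because $t_n$ is feasible, has objective value $0$, and is not the unique minimizer. The trial points tend to $t_n$ as $m\to\infty$, so by (3.2) and (A2) they cannot all be rejected. Finally, $v_n\in C$ by convexity, so $\langle w_n,x^*-v_n\rangle\le\psi(v_n,x^*)\le0$. ∎

**Lemma 3.4** *Let $\{s_n\}\subset C$ and $\{t_n\}\subset H$ be any sequences with $t_n\rightharpoonup p$ and $\|t_n-s_n\|\to0$. Suppose that Steps 3 and 4, applied to $t_n$, produce $u_n,m_n,v_n,w_n$, and that*

$$\langle w_n,p-v_n\rangle\le0\quad\text{for all } n. \tag{3.3}$$

*Then $p\in EP(\psi,C)$.*

*Proof* Since $s_n\rightharpoonup p$, we have $p\in C$. Fix $y\in C$ and $\tau\in(0,1]$. The point $s_n+\tau(y-s_n)$ is feasible in Step 3, so (A1) gives

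$$g_n\le(1-\tau)\psi(t_n,s_n)+\tau\psi(t_n,y)+\frac\rho2\|s_n-t_n+\tau(y-s_n)\|^2.$$

With $L=\frac\rho2\sup_n\|y-s_n\|^2$, it follows from (A2) that

$$\limsup_{n\to\infty}g_n\le\tau\psi(p,y)+L\tau^2. \tag{3.4}$$

It suffices to prove that $\limsup g_n\ge0$. Indeed, dividing (3.4) by $\tau$ and letting $\tau\to0$ then gives $\psi(p,y)\ge0$.

Let $M$ be a bound for $|\psi(t_n,t_n+e)|$ over all $n$ and all $\|e\|\le1$. If $\|d_n\|\ge1$, convexity gives

$$\psi(t_n,t_n+d_n)\ge\|d_n\|\,\psi\big(t_n,t_n+d_n/\|d_n\|\big)\ge-M\|d_n\|,$$

so $g_n\ge\frac\rho2\|d_n\|^2-M\|d_n\|$. By (3.4), $\{g_n\}$ is bounded above. Hence $\{d_n\}$ is bounded, and so is $\{v_n\}$. Passing to a subsequence, we may assume that $d_n\rightharpoonup d$ and $v_n\rightharpoonup v$.

Recall that $v_n-t_n=\sigma^{m_n}d_n$ and $\sigma^{m_n}\le1$. Using (3.1), (3.3), (2.2) and (A2) in turn, we obtain

$$\frac\rho2\|v_n-t_n\|^2\le\langle w_n,t_n-v_n\rangle\le\langle w_n,t_n-p\rangle\le\psi(v_n,v_n+t_n-p)\to\psi(v,v)=0. \tag{3.5}$$

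If $m_n=0$ infinitely often, then along those indices $d_n=v_n-t_n\to0$, and so $g_n\to0$. Otherwise, for all large $n$, the trial point $z_n=t_n+(v_n-t_n)/\sigma$ was rejected. By (3.5) we have $z_n\rightharpoonup p$, so (3.2) yields

$$g_n>\psi(t_n,t_n+d_n)-\psi(z_n,z_n+d_n)\to\psi(p,p+d)-\psi(p,p+d)=0.$$

In both cases $\limsup g_n\ge0$. ∎

**Theorem 3.5** *Assume (A1) and (A2). Consider an infinite run of Algorithm 3.1 that satisfies (1.3), with any choices in Steps 2 and 5, and put $D=\bigcap_{i=1}^N\bigcap_{n\ge1}C_n^i$.*

(i) *If $D\neq\emptyset$, then $\{s_n\}$ converges weakly to a point of $D$ that solves (1.1).*

(ii) *Conversely, if $\{s_n\}$ converges weakly, then $D\ne\emptyset$.*

*Proof* (i) The argument has three steps.

*Step 1. For each $z\in D$ the sequence $\{\|s_n-z\|\}$ converges. Moreover,*

$$\|t_n-s_n\|\to0\quad\text{and}\quad\|x_n^i-s_n\|\to0\quad(i=1,\dots,N). \tag{3.6}$$

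Put $a_n=\|s_n-z\|^2$, $b_n=\max\{a_n-a_{n-1},0\}$ and $\delta_n=2\theta_n\|s_n-s_{n-1}\|^2$. The point $s_{n+1}$ is the projection of $t_n$ onto a closed convex set containing $z$. Also $\|t_n-z\|\le\|y_n-z\|$, because $z\in C$. Hence (2.1) gives

$$\begin{aligned}a_{n+1}+\|s_{n+1}-t_n\|^2&\le\|y_n-z\|^2\\&=a_n+\theta_n(a_n-a_{n-1})+\theta_n(1+\theta_n)\|s_n-s_{n-1}\|^2\\&\le a_n+\theta b_n+\delta_n.\end{aligned} \tag{3.7}$$

Thus $b_{n+1}\le\theta b_n+\delta_n$, and summing gives $(1-\theta)\sum b_n\le b_1+\sum\delta_n<\infty$. The sequence $a_n-\sum_{k=1}^nb_k$ is nonincreasing and bounded below, so $\{a_n\}$ converges. Now (3.7) gives $\|s_{n+1}-t_n\|\to0$.

Since $s_n\in C$, we also have $\|t_n-s_n\|^2\le\|y_n-s_n\|^2\le\delta_n\to0$. Therefore, by the farthest point rule, $\|x_n^i-s_n\|\le\|s_{n+1}-s_n\|\to0$ for every $i$.

*Step 2. The sequence $\{s_n\}$ converges weakly to a point $p\in D$.*

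By Step 1, $\{s_n\}$ is bounded. By (3.6), each of its weak cluster points is a weak cluster point of $\{x_n^i\}$ for every $i$. For $n\ge k$, the point $x_n^i$ lies in the weakly closed set $C_k^i$. Hence every weak cluster point of $\{s_n\}$ lies in $D$.

If $p$ and $q$ are two such points, then by Step 1 the sequence

$$2\langle s_n,p-q\rangle=\|s_n-q\|^2-\|s_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$.

*Step 3. The point $p$ solves (1.1).*

Since $p\in D$, we have $\langle w_n^i,p-c_n^i\rangle\le0$ for all $n$ and $i$. By (3.1),

$$\langle w_n^i,u_n^i-v_n^i\rangle=-(1-\sigma^{m_n^i})\langle w_n^i,t_n-u_n^i\rangle\le0.$$

So $\langle w_n^i,p-v_n^i\rangle\le0$ for either choice of $c_n^i$. By (3.6), $t_n\rightharpoonup p$, and Lemma 3.4 applies to each $\psi_i$.

(ii) Suppose that $s_n\rightharpoonup p$. Let $I$ be the set of indices $i$ such that $s_{n+1}=x_n^i$ for infinitely many $n$. For $i\in I$, nestedness and weak closedness give $p\in C_k^i$ for all $k$. For every large $n$, we have $s_{n+1}=x_n^i$ for some $i\in I$. Hence (3.7) holds with $z=p$ for all large $n$, and (3.6) follows as before. The first paragraph of Step 2 now gives $p\in D$. ∎

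The corrected form of [12, Theorem 3.4] follows.

**Corollary 3.6** *Assume (A1), (A2) and $CS_M\ne\emptyset$. In Algorithm 3.1, take $c_n^i=v_n^i$ and $t_n=P_Cy_n$. Then every step is well defined. If the algorithm stops, $t_n$ solves (1.1). If it does not stop and (1.3) holds, $\{s_n\}$ converges weakly to a solution of (1.1).*

*Proof* By Lemma 3.3 and induction, every line search terminates and $CS_M\subset C_n^i$ for all $n$ and $i$. So every step is well defined, and for an infinite run $D\supset CS_M\neq\emptyset$ and Theorem 3.5(i) applies. If the algorithm stops at $t_n$, then $t_n\in C$, and Lemma 3.4 applies to the constant sequences equal to $t_n$. ∎

**Remark 3.7** The projection in Corollary 3.6 does nothing when $y_n\in C$. This is always so if $C$ is affine, and it can always be arranged by reducing $\theta_n$.

One may also keep $t_n=y_n$ outside $C$ if some $x^*\in C$ satisfies $\psi_i(y,x^*)\le0$ for all $y\in H$ and all $i$. With $c_n^i=v_n^i$, (2.2) then gives $x^*\in D$, so every infinite run satisfying (1.3) converges weakly to a solution. Termination of the line search is not guaranteed in that case: if $\psi_i\equiv0$ and $t_n\notin C$, then (3.1) never holds.

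## 4 Application and counterexamples

The image restoration model of [12] has $C=H=\mathbb R^k$ and $\psi_i(s,t)=\langle A_i^T(A_is-b_i),t-s\rangle$. Suppose that the functions $\|A_is-b_i\|^2$ have a common minimizer $x^*$. Then $\psi_i(y,x^*)=-\|A_i(y-x^*)\|^2\le0$, so Corollary 3.6 applies. Here only the correction $c_n^i=v_n^i$ is needed.

We now show that neither correction can be omitted in general. In both examples $N=2$, $\rho=1$, $\sigma=\frac12$, $t_n=y_n$, and

$$\psi_i(s,t)=\langle G_i(s),t-s\rangle$$

with $G_i$ continuous. Thus (A1) and (A2) hold, $u_n^i=P_C(t_n-G_i(t_n))$, and the only subgradient at a trial point $v$ is $G_i(v)$. We take $\theta_n=0$ for $n\ge2$, so (1.3) holds. In each example the origin belongs to $CS_M$ and is the only solution of (1.1). We write $\xi_+=\max\{\xi,0\}$.

**Example 4.1** (Feasible points, cuts through $u_n^i$) Let $C=H=\mathbb R$, $G_1(\xi)=2\xi_+$, $G_2(\xi)=\xi/2$, $s_0=s_1=1$ and $c_n^i=u_n^i$. Then $t_1=1$.

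For $i=1$ we get $u_1^1=-1$, $m_1^1=2$ and $w_1^1=1$, so $C_2^1=(-\infty,-1]$. For $i=2$ we get $u_1^2=\frac12$, $m_1^2=0$ and $w_1^2=\frac14$, so $C_2^2=(-\infty,\frac12]$. Hence $s_2=-\alpha$ with $\alpha=1$.

Suppose that $n\ge2$ and $s_n\in[-\alpha,0)$. For $i=1$ we have $u_n^1=s_n$ and $w_n^1=0$, so nothing is cut and $x_n^1=-\alpha$. For $i=2$ the trial point $u_n^2=s_n/2\neq s_n$ passes at $m=0$, and the new constraint is $\xi\ge s_n/2$.

Consequently $s_3=-\alpha/2$. From $s_{2k+1}=-2^{-k}\alpha$ with $k\ge1$, the two candidates are $-\alpha$ and $-2^{-k-1}\alpha$, and the first is farther. From $s_{2k+2}=-\alpha$, the candidates are the same, and the second is farther. Thus the run is infinite and

$$s_{2k}=-\alpha,\qquad s_{2k+1}=-2^{-k}\alpha\qquad(k\ge1). \tag{4.1}$$

This sequence does not converge.

**Example 4.2** (One infeasible point, cuts through $v_n^i$) Let $H=\mathbb R^2$, $C=\{(\xi,\eta):\eta\le0\}$, $c_n^i=v_n^i$, and

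$$G_1(\xi,\eta)=(2\eta_+,0),\qquad G_2(\xi,\eta)=(\xi/2,\eta).$$

Take $s_0=(0,-2)$, $s_1=(0,0)$ and $\theta_1=\frac12$. Then $t_1=(0,1)\notin C$.

For $i=1$ we have $u_1^1=(-2,0)$, and (3.1) reads $4(1-2^{-m})\ge\frac52$. Hence $m_1^1=2$, $v_1^1=(-\frac12,\frac34)$, $w_1^1=(\frac32,0)$, and $C_2^1=C\cap\{\xi\le-\frac12\}$.

For $i=2$ we have $u_1^2=(0,0)$, and (3.1) reads $1-2^{-m}\ge\frac12$. Hence $v_1^2=w_1^2=(0,\frac12)$ and $C_2^2=C$.

It follows that $s_2=(-\frac12,0)$. From then on the iterates stay on the negative $\xi$-axis, where $G_1=0$ and $G_2=(\xi/2,0)$. Every later line search passes at $m=0$, so $v_n^i=u_n^i$, and the computation of Example 4.1 repeats. The first coordinates satisfy (4.1) with $\alpha=\frac12$, and again the run is infinite and does not converge.

## 5 Conclusion

Under (A1), (A2) and (1.3), an infinite run of the inertial parallel hybrid algorithm converges weakly exactly when its shrinking sets have a common point, and its limit is then a common equilibrium. The proof needs only a summation argument and Lemma 3.4. A common Minty solution supplies the common point when the cuts pass through the line search points and the extrapolated points are kept in $C$. Without either of these two conditions, the conclusion of [12, Theorem 3.4] can fail.
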